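# A short convergence proof for a smoothing Newton method with identification of degenerate indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary, self-contained proof of the convergence theorem for the active-set smoothing Newton method of Yu and Pu for nonlinear complementarity problems with a continuously differentiable function. Suppose that the method generates an infinite sequence with an R-regular solution as an accumulation point. Then the whole sequence converges to this solution and the degenerate set is identified. Under the additional assumption of Yu and Pu on the degenerate components of the iterates, or a formally weaker one, the fast step is eventually always taken and the convergence is Q-superlinear. The proof rests on one algebraic identity for the smoothing function and uses no nonsmooth analysis. A linear example with suitably chosen parameters shows that the additional assumption cannot be deleted. It becomes unnecessary after a small change in the fast step.

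*MSC:* 90C33

*Keywords:* Nonlinear complementarity problems; Smoothing methods; Degenerate indices; R-regularity; Superlinear convergence

## 1. Introduction

Given a continuously differentiable map $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem NCP(F) asks for a vector $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1}$$

The Fischer–Burmeister function $\phi(a,b)=\sqrt{a^2+b^2}-a-b$ [2] vanishes exactly when $a\ge0$, $b\ge0$ and $ab=0$. So (1) is equivalent to $\Phi(x)=0$, where $\Phi_i(x)=\phi(x_i,F_i(x))$. The associated merit function is $\Psi=\frac12\|\Phi\|^2$. At a solution $x^*$, differentiability of $\Phi$ can fail because of the *degenerate* indices, those with $x_i^*=F_i(x^*)=0$.

Nonsmooth Newton methods deal with this by means of generalized Jacobians [3,4]. Smoothing methods replace $\phi$ by a differentiable approximation [5–8]. A third approach is to identify the troublesome indices. Facchinei, Fischer and Kanzow [9] showed how to do so with a threshold that tends to zero more slowly than the error, and this technique underlies the Newton-type methods in [10,11].

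Yu and Pu [1] combined smoothing with identification. Their main result, [1, Theorem 5.8], states that if an accumulation point of the iterates is an R-regular solution, then the whole sequence converges, the "fast step" is eventually always accepted, and the rate is Q-superlinear. Its standing hypotheses are that $F$ is a $P_0$ function, that a level set of $\Psi$ is bounded, and that the degenerate components of the iterates are asymptotically negligible [1, Assumption 5.6]. The proof, which is the only one we know of, draws on:

- the semismoothness of $\Phi$ and the nonsingularity of its C-subdifferential;
- the Jacobian consistency and level set estimates of [7];
- an error bound derived from Robinson's theory [12];
- the lemmas of [10] on step lengths and on convergence of the whole sequence;
- a lemma that transfers superlinear decrease from errors to residuals.

In this paper we prove the theorem without quoting any of these results. Two observations make this possible. First, the smoothing parameter is at most a constant times the fourth power of the residual at *every* iteration, not only when it has just been updated. Second, Euler's identity gives the linearization error of the smoothed system in closed form. The error bound, the convergence of the sequence, the identification and the rate then all follow from one lemma. Boundedness of the level set is not needed. The $P_0$ property is used only to show that the algorithm is well defined and globally convergent.

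Several ingredients are not new. The use of homogeneity goes back to Fischer [2]. Lemma 2.2(a) is in substance semismoothness jointly in $x$ and the smoothing parameter, the viewpoint of Qi, Sun and Zhou [8], verified here by direct computation. Lemma 2.2(b) uses the sign argument of [3,4], and Lemma 3.2 condenses estimates from [6,7]. The identification argument is that of [9]. Trapping the iterates in a ball is a standard device, as in [13].

Section 2 contains the linearization lemma, and Section 3 describes the algorithm. Section 4 treats global convergence and is not needed for the main theorem, which is proved in Section 5. Section 6 shows by example that the assumption on the degenerate components cannot be deleted.

Norms are Euclidean, and $G'(x)$ is the Jacobian of $G$. For an index set $J$, we write $x_J$ for a subvector and $H_J$ for the matrix of the columns of $H$ indexed by $J$. Conditions on empty blocks are void.

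## 2. Definitions and lemmas

For $\varepsilon>0$ and $x\in\mathbb R^n$, put

$$r_i=\sqrt{x_i^2+F_i(x)^2+2\varepsilon},\qquad \Phi_{\varepsilon,i}(x)=r_i-x_i-F_i(x),\qquad \Psi_\varepsilon=\tfrac12\|\Phi_\varepsilon\|^2 .$$

This is the smoothing of Kanzow [5]. The map $\Phi$ is locally Lipschitz, and with $\kappa=\sqrt{2n}$,

$$\|\Phi_\varepsilon(x)-\Phi(x)\|\le\kappa\sqrt\varepsilon. \tag{2}$$

Define

$$p_i=1-\frac{x_i}{r_i},\qquad q_i=1-\frac{F_i(x)}{r_i},\qquad s_i=\frac{2\varepsilon}{r_i},$$

and let $P=\operatorname{diag}(p_i)$, $Q=\operatorname{diag}(q_i)$. Differentiating, and writing $r_i=r_i^2/r_i$ (Euler's identity), we get

$$\Phi_\varepsilon'(x)=-\big(P+QF'(x)\big),\qquad \Phi_\varepsilon(x)=s-Px-QF(x). \tag{3}$$

The definition of $r_i$ also gives

$$0<p_i,q_i<2,\qquad p_i+q_i\ge2-\sqrt2,\qquad 0<s_i\le\sqrt{2\varepsilon}. \tag{4}$$

A solution $x^*$ of (1) splits the indices into the sets

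$$\mathcal A=\{i: x_i^*>0\},\qquad \mathcal B=\{i:x_i^*=F_i(x^*)=0\},\qquad \mathcal C=\{i:F_i(x^*)>0\},$$

which are called $\alpha,\beta,\chi$ in [1].

**Definition 2.1.** Let $M=F'(x^*)$. The solution $x^*$ is *R-regular* if $M_{\mathcal{AA}}$ is nonsingular and

$$S=M_{\mathcal{BB}}-M_{\mathcal{BA}}M_{\mathcal{AA}}^{-1}M_{\mathcal{AB}}$$

is a $P$ matrix, that is, every $y\ne0$ has an index $i$ with $y_i(Sy)_i>0$.

**Lemma 2.2.** *Let $x^*$ be an R-regular solution, and write $e=x-x^*$ and $H=\Phi_\varepsilon'(x)$ with $\varepsilon>0$.*

(a) *As $(x,\varepsilon)\to(x^*,0)$,*
$$\Phi_\varepsilon(x)=He+o(\|e\|)+O(\sqrt\varepsilon).$$
*If $F'$ is locally Lipschitz, then $o(\|e\|)$ can be replaced by $O(\|e\|^2)$.*

(b) *There are $c,L>0$ such that, for all $(x,\varepsilon)$ close to $(x^*,0)$,*
$$c\|v\|\le\|Hv\|\le L\|v\|\qquad\text{for all }v\in\mathbb R^n.$$

**Proof.** For $i\in\mathcal A$, both $x_i$ and $r_i$ tend to $x_i^*>0$, while $F_i(x)=O(\|e\|)$. Since $p_i=(F_i(x)^2+2\varepsilon)/\big(r_i(r_i+x_i)\big)$, and symmetrically for $q_i$, we have

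$$p_i=O(\|e\|^2+\varepsilon)\quad(i\in\mathcal A),\qquad q_i=O(\|e\|^2+\varepsilon)\quad(i\in\mathcal C). \tag{5}$$

(a) By (3),

$$\Phi_\varepsilon(x)-He=s-Px^*-QF(x^*)-Q\big[F(x)-F(x^*)-F'(x)e\big].$$

Here $s=O(\sqrt\varepsilon)$ by (4). The next two terms are $O(\|e\|^2+\varepsilon)$ by (5), because $x^*$ is supported on $\mathcal A$ and $F(x^*)$ on $\mathcal C$. The bracket is $o(\|e\|)$, and it is $O(\|e\|^2)$ if $F'$ is locally Lipschitz.

(b) The upper bound follows from (3) and (4). Suppose the lower bound fails. Taking limits along a subsequence and using (4) and (5), we obtain a unit vector $v$ and numbers $p_i,q_i\ge0$ with

$$p_iv_i+q_i(Mv)_i=0,\qquad p_i+q_i>0\quad\text{for all }i,\qquad p_{\mathcal A}=0,\qquad q_{\mathcal C}=0.$$

Hence $v_{\mathcal C}=0$, $(Mv)_{\mathcal A}=0$, and $v_i(Mv)_i\le0$ for all $i\in\mathcal B$. The first two relations give $v_{\mathcal A}=-M_{\mathcal{AA}}^{-1}M_{\mathcal{AB}}v_{\mathcal B}$ and $(Mv)_{\mathcal B}=Sv_{\mathcal B}$. As $S$ is a $P$ matrix, the third forces $v_{\mathcal B}=0$. Thus $v=0$, a contradiction. $\square$

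## 3. Description of algorithm

We abbreviate

$$\rho_k=\|\Phi(x^k)\|,\qquad \Phi^k=\Phi_{\varepsilon_k}(x^k),\qquad H^k=\Phi'_{\varepsilon_k}(x^k),\qquad g^k=(H^k)^T\Phi^k.$$

The method maintains a reference residual $\beta_k$. Each time $\beta_k$ is set to a positive value, the smoothing parameter is chosen so that

$$0<\kappa\sqrt{\varepsilon_k}\le\frac{\alpha\beta_k^2}{2(1+\alpha)\beta_0}. \tag{6}$$

**Algorithm 3.1** ([1]).

*Step 0.* Take $x^0\in\mathbb R^n$, $\lambda,\eta,\alpha,\nu,\sigma\in(0,1)$ and $\delta>0$. Put $\beta_0=\rho_0$, choose $\varepsilon_0$ by (6), and let $k=0$.

*Step 1.* Stop if $\nabla\Psi(x^k)=0$.

*Step 2.* Let $\delta_k=\min\{\delta,\rho_k^\nu\}$ and $I=I_k=\{i:\|(x_i^k,F_i(x^k))\|\le\delta_k\}$. Let $J$ be the complement of $I$.

*Step 3.* Put $\omega_i^k=\min\{\rho_k,g_i^k\}$ for $i\in I$, and solve

$$(H_J^k)^TH_J^k\,d_J^k=-g_J^k. \tag{7}$$

In the partition $(I,J)$, let $d^k=(-x_I^k,d_J^k)$ and $\tilde d^k=(-\omega_I^k,d_J^k)$.

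*Step 4.* If

$$\|\Phi(x^k+d^k)\|\le\eta\beta_k, \tag{8}$$

take the *fast step* $x^{k+1}=x^k+d^k$. Otherwise put $x^{k+1}=x^k+t_k\tilde d^k$, where $t_k$ is the largest $t\in\{1,\lambda,\lambda^2,\dots\}$ with

$$\Psi_{\varepsilon_k}(x^k+t\tilde d^k)\le(1-\sigma t^2)\Psi_{\varepsilon_k}(x^k). \tag{9}$$

*Step 5.* If

$$\rho_{k+1}\le\max\big\{\eta\beta_k,\ \alpha^{-1}\|\Phi(x^{k+1})-\Phi_{\varepsilon_k}(x^{k+1})\|\big\}, \tag{10}$$

put $\beta_{k+1}=\rho_{k+1}$ and choose $\varepsilon_{k+1}$ by (6). Otherwise keep $\beta_{k+1}=\beta_k$ and $\varepsilon_{k+1}=\varepsilon_k$. Increase $k$ by one and go to Step 1.

**Remark.** (1) In [1], $\varepsilon_0$ gives equality in (6). Later values are the minimum of three positive numbers, one of which is the largest value allowed by (6). We use only (6), so that choice is covered.

(2) A fast step always satisfies (10). Step 5 therefore merges the two update rules of [1].

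(3) As in [1], we analyze runs that do not terminate. Since the method stops at any solution, $\rho_k>0$ for all $k$.

Let $K$ consist of $0$ and all indices $k+1$ for which (10) holds. Put $\theta=\max\{\eta,\frac12\}$.

**Lemma 3.2.** *We have $\beta_{k+1}\le\theta\beta_k$ whenever $k+1\in K$. For all $k$,*

$$\kappa\sqrt{\varepsilon_k}\le\tfrac12\alpha\beta_k,\qquad \eta\beta_k\le\rho_k\le2\beta_k,\qquad \sqrt{\varepsilon_k}=O(\rho_k^2).$$

*If $\liminf\rho_k=0$, then $\rho_k\to0$ and $K$ is infinite.*

**Proof.** Inequality (6) holds for all $k$, since $\beta_k$ and $\varepsilon_k$ change together. If $\beta_k\le\beta_0$, it gives $\kappa\sqrt{\varepsilon_k}\le\alpha\beta_k/2$, and then the right side of (10) is at most $\theta\beta_k$ by (2). The first two claims follow by induction, and $\{\beta_k\}$ is nonincreasing.

If $k\in K$, then $\rho_k=\beta_k$. If $k\notin K$, the failure of (10) gives $\rho_k>\eta\beta_k$. In this case let $j<k$ be the last preceding index in $K$. All steps from $x^j$ to $x^k$ satisfy (9) with the parameter $\varepsilon_j$. Hence by (2),

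$$\rho_k\le\|\Phi^k\|+\kappa\sqrt{\varepsilon_j}\le\|\Phi^j\|+\kappa\sqrt{\varepsilon_j}\le\beta_j+2\kappa\sqrt{\varepsilon_j}\le2\beta_k.$$

The bound $\sqrt{\varepsilon_k}=O(\rho_k^2)$ follows from (6) and $\beta_k\le\rho_k/\eta$.

Finally, $\liminf\rho_k=0$ forces the monotone sequence $\{\beta_k\}$ to zero. So $\rho_k\to0$, and $\beta_k$ changes infinitely often. $\square$

## 4. Global convergence

For completeness we reprove the global results of [1], without the bounded level set assumed there. Recall that $F$ is a *$P_0$ function* if any $x\ne y$ admit an index $i$ with $x_i\ne y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$.

**Proposition 4.1.** *If $F$ is a $P_0$ function, then Algorithm 3.1 is well defined. If it generates an infinite sequence, then every accumulation point of that sequence solves NCP(F).*

**Proof.** Fix $x$, $\varepsilon>0$ and $v\ne0$, and write $H=\Phi'_\varepsilon(x)$. Apply the $P_0$ property to $x+tv$ and $x$, and let $t\downarrow0$ along a sequence on which the index is constant. This gives an $i$ with $v_i\ne0$ and $v_i(F'(x)v)_i\ge0$. By (3) and (4), $v_i(Hv)_i<0$. Thus $H$ is nonsingular, and (7) has a unique solution.

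For fixed $\varepsilon$ and $I$, the direction $\tilde d$ of Step 3 is therefore a continuous function of $x$. With $g=\nabla\Psi_\varepsilon(x)=H^T\Phi_\varepsilon(x)$,

$$g^T\tilde d=-\sum_{i\in I}g_i\min\{\|\Phi(x)\|,g_i\}-g_J^T(H_J^TH_J)^{-1}g_J. \tag{11}$$

If $\Phi(x)\neq0$ and $\Phi_\varepsilon(x)\ne0$, then $g\ne0$ and (11) is negative. At such a point, (9) holds strictly for all small $t>0$. The iterates are such points, because

$$\|\Phi^k\|\ge(1-\alpha)\rho_k>0.$$

This follows from (2) and Lemma 3.2 if $k\in K$, and from the failure of (10) if $k\notin K$. So the line search is finite.

Let $\bar x$ be an accumulation point. If $K$ is infinite, then $\rho_k\to0$ by Lemma 3.2, and $\bar x$ is a solution. Suppose that $K$ is finite. For large $k$, the values $\varepsilon_k=\varepsilon$ and $\beta_k$ are constant, every step satisfies (9), and $\rho_k$ and $\|\Phi^k\|$ are bounded away from zero.

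Take a subsequence tending to $\bar x$ on which $I_k$ is constant. Some $t=\lambda^m$ satisfies (9) strictly at $\bar x$. By continuity, $t_k\ge t$ for all large $k$ in the subsequence. The eventually decreasing sequence $\Psi_\varepsilon(x^k)$ is thus reduced infinitely often by the factor $1-\sigma t^2$ or better. Hence $\Phi^k\to0$, a contradiction. $\square$

## 5. Local convergence

Let $x^*$ be a solution and an accumulation point of $\{x^k\}$, and let $\bar{\mathcal B}$ be the complement of its degenerate set. Assumption 5.6 of [1] is

$$\|x_{\mathcal B}^k\|=o\big(\|x^k_{\bar{\mathcal B}}-x^*_{\bar{\mathcal B}}\|\big)\qquad(k\to\infty,\ k\in K). \tag{12}$$

Since $K$ is infinite by Lemma 3.2, this implies

$$\liminf_{k\to\infty}\frac{\|x^k_{\mathcal B}\|}{\|x^k-x^*\|}=0. \tag{13}$$

The following theorem therefore contains [1, Theorem 5.8].

**Theorem 5.1.** *Let $F$ be continuously differentiable, and let Algorithm 3.1 generate an infinite sequence $\{x^k\}$. Suppose that an accumulation point $x^*$ is an R-regular solution of NCP(F). Then*

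(i) *$x^k\to x^*$, and $I_k=\mathcal B$ for all large $k$.*

*If (13) also holds, in particular if (12) holds, then*

(ii) *the fast step is taken for all large $k$;*

(iii) *the convergence is Q-superlinear, and it is Q-quadratic if $F'$ is locally Lipschitz.*

**Proof.** Write $e^k=x^k-x^*$. All implied constants below are independent of $k$. Since a subsequence tends to a solution, Lemma 3.2 and (2) give

$$\rho_k\to0,\qquad \sqrt{\varepsilon_k}=O(\rho_k^2),\qquad \|\Phi^k\|=O(\rho_k).$$

Let $\Pi_k$ be the orthogonal projector onto the range of $H_J^k$. The normal equations (7) say that $H_J^kd_J^k=-\Pi_k\Phi^k$.

(i) By Lemma 2.2, there is a ball $U$ centered at $x^*$ such that, for all large $k$ with $x^k\in U$, part (b) of that lemma applies to $H^k$ and

$$c\|e^k\|\le\|H^ke^k\|\le\|\Phi^k\|+\tfrac c2\|e^k\|+O(\sqrt{\varepsilon_k}).$$

For these $k$ we obtain the error bound

$$\|e^k\|=O(\rho_k), \tag{14}$$

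and also

$$c\|d_J^k\|\le\|\Phi^k\|,\qquad \|\omega_I^k\|\le\|g^k\|\le L\|\Phi^k\|,\qquad \|x_I^k\|\le\sqrt n\,\rho_k^\nu .$$

Whichever step is taken, it follows that $\|e^{k+1}\|=O(\rho_k^\nu)$. As $\rho_k\to0$, for large $k$ the inclusion $x^k\in U$ implies $x^{k+1}\in U$. The sequence visits $U$ infinitely often, so it eventually stays there, and (14) gives $x^k\to x^*$.

For $i\in\mathcal B$, (14) and $\nu<1$ give $\|(x_i^k,F_i(x^k))\|=O(\rho_k)=o(\delta_k)$. For $i\notin\mathcal B$, this norm has a positive limit, while $\delta_k\to0$. Hence $I_k=\mathcal B$ for large $k$.

(ii) Let $k$ be large, so that $I=\mathcal B$ and $e_I^k=x_I^k$. The error of the trial point is $z^k=x^k+d^k-x^*=(0,\,e_J^k+d_J^k)$, and

$$H^kz^k=H_J^ke_J^k-\Pi_k\Phi^k=\Pi_k\big(H^ke^k-\Phi^k\big)-\Pi_kH_I^kx_I^k. \tag{15}$$

Since $\sqrt{\varepsilon_k}=O(\rho_k^2)=O(\|e^k\|^2)$, Lemma 2.2 yields

$$\|z^k\|\le\frac Lc\,\|x_{\mathcal B}^k\|+o(\|e^k\|). \tag{16}$$

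Now $\|\Phi(x^k+d^k)\|=O(\|z^k\|)$, and $\|e^k\|=O(\beta_k)$ by (14) and Lemma 3.2. So there is a $\tau>0$ such that (8) holds at every large $k$ with $\|x_{\mathcal B}^k\|\le\tau\|e^k\|$. By (13), such a $k$ exists. The fast step then gives $x_{\mathcal B}^{k+1}=0$, so $k+1$ is again such an index, and (ii) follows by induction.

(iii) For large $k$ we now have $x_{\mathcal B}^k=0$ and $e^{k+1}=z^k$. Thus (16) reads $\|e^{k+1}\|=o(\|e^k\|)$. If $F'$ is locally Lipschitz, Lemma 2.2(a) improves the right side to $O(\|e^k\|^2)$. $\square$

Conversely, (i) and (ii) imply $x_{\mathcal B}^k=0$ for large $k$. Under the basic hypotheses of the theorem, therefore, conditions (12) and (13) are each *equivalent* to (ii).

Condition (13) is needed only because of the last term in (15). That term appears because (7) ignores the move of $x_I^k$ to zero. Accounting for the move, as is done in the active-set method of Facchinei and Soares [4], costs one more right-hand side in (7).

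**Corollary 5.2.** *In Algorithm 3.1, keep $\tilde d^k$ but replace $d^k$ by $(-x_I^k,\hat d_J^k)$, where*

$$(H_J^k)^TH_J^k\,\hat d_J^k=-(H_J^k)^T\big(\Phi^k-H_I^kx_I^k\big).$$

*If this method generates an infinite sequence with an R-regular solution as an accumulation point, then (i)–(iii) of Theorem 5.1 hold without (12) or (13).*

**Proof.** Lemma 3.2 does not depend on the choice of $d^k$. In the proof of (i) we have $c\|\hat d_J^k\|\le\|\Phi^k\|+L\|x_I^k\|=O(\rho_k^\nu)$, which suffices. In (15) the last term cancels. So $\|z^k\|=o(\|e^k\|)$, or $O(\|e^k\|^2)$ in the Lipschitz case, and (8) holds for all large $k$. $\square$

## 6. An example

The statement of [1, Theorem 5.8] does not repeat assumption (12), although its proof uses it. We show that the other hypotheses do not imply it. Let

$$F(x)=\big(\tfrac34x_1,\ \tfrac12x_1+x_2-1\big)^T,\qquad x^*=(0,1)^T.$$

The matrix $F'$ is positive definite, so $F$ is a $P_0$ function. The solution $x^*$ has $\mathcal A=\{2\}$, $\mathcal B=\{1\}$ and $S=\frac34$, so it is R-regular. The level sets of $\Psi$ are bounded, because $|\Phi_1(x)|\ge|x_1|/2$ and, for bounded $x_1$, $|\Phi_2(x)|\to\infty$ as $|x_2|\to\infty$.

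**Proposition 6.1.** *For this problem let $\eta=0.85$ and $\sigma=0.15$, and fix any $\lambda,\nu\in(0,1)$ and $\delta>0$. For every sufficiently small $\alpha$, there are starting points arbitrarily close to $x^*$ from which Algorithm 3.1 generates an infinite sequence that converges to $x^*$, never takes a fast step, and does not converge Q-superlinearly.*

**Proof.** Use the coordinates $u=x_1/2$ and $v=F_2(x)$, so that $x=(2u,\,1+v-u)$. Consider the cone

$$D=\{(u,v):u>0,\ -u/2\le v\le0\}.$$

We examine one iteration from a point of $D$ with $\beta=\rho$, omitting the index $k$. All $o$-terms refer to $u\to0$ and $\varepsilon/u^2\to0$, and they are uniform on $D$.

We have $r_1=\frac52u+o(u)$, so $(p_1,q_1)\to(\frac15,\frac25)$. Also $(p_2,q_2)\to(0,1)$. By (3) and (5),

$$\Phi_\varepsilon(x)=-\begin{pmatrix}u\\ v\end{pmatrix}+o(u),\qquad H=-\begin{pmatrix}1/2&0\\ 1/2&1\end{pmatrix}+o(1),\qquad g=\begin{pmatrix}(u+v)/2\\ v\end{pmatrix}+o(u). \tag{17}$$

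These formulas also hold for $\varepsilon=0$. In particular $\nabla\Psi(x)\ne0$ and $\rho=\sqrt{u^2+v^2}+o(u)$. For small $u$ we get $I=\{1\}$, $\omega_1=g_1$ and $d_2=-v+o(u)$.

The trial point is $x+d=(0,\,1-u+o(u))$, and its residual is $u+o(u)$. Since $\eta\rho\le0.85\cdot\frac{\sqrt5}2u+o(u)$ and $0.85\cdot\frac{\sqrt5}2<1$, the fast step is rejected.

The point $x+\tilde d$ has coordinates

$$u^+=\tfrac14(3u-v)+o(u),\qquad v^+=-\tfrac14(u+v)+o(u).$$

Up to $o(1)$, we have $u^+/u\in[\frac34,\frac78]$ and $v^+/u^+\in[-\frac13,-\frac17]$. So this point lies in $D$, and (17) applies to it. Moreover,

$$\tfrac23(u^2+v^2)-\tfrac1{16}\big[(3u-v)^2+(u+v)^2\big]=\tfrac1{24}\big[(u+3v)^2+4v^2\big]\ge0.$$

Hence both $\Psi_\varepsilon$ and $\Psi$ are multiplied by a factor of at most $\frac23+o(1)$. As $\frac23<\eta^2<1-\sigma$, the step length $t=1$ is accepted and (10) holds.

There is therefore a $\tau>0$, independent of $\alpha$, with the following property. If $(u,v)\in D$ and $u\le\tau$, then $\rho\le2u$. If in addition $\beta=\rho$ and $\varepsilon\le\tau u^2$, then the fast step is rejected, and the next iterate lies in $D$ with $\beta^+=\rho^+$ and $0.7u\le u^+\le0.9u$.

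Take $\alpha^2\le\tau$ and start in $D$ with $u_0\le\tau$. Whenever $\beta_k=\rho_k\le2u_k$, Lemma 3.2 with $\kappa=2$ gives $\varepsilon_k\le\alpha^2u_k^2/4\le\tau u_k^2$. By induction, the property applies at every iteration. Finally, $\sqrt5\,u\le\|x-x^*\|\le\frac52u$ on $D$. So $x^k\to x^*$, while $\|x^{k+1}-x^*\|\ge0.6\,\|x^k-x^*\|$ for all $k$. $\square$

## 7. Conclusion

The convergence theorem of Yu and Pu follows from the identities (3), the comparison of $\rho_k$ with $\beta_k$, and the projection formula (15). The proof uses only the upper bound (6) on the smoothing parameter, so the two further restrictions imposed in [1] can be omitted.

If an R-regular solution is an accumulation point, convergence and identification need no further hypothesis. Eventual acceptance of the fast step is then equivalent to (13), which can fail even for a strongly monotone linear problem. The modified step of Corollary 5.2 removes this condition.
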